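\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfh}{\bm{h}}
\newcommand{\bfy}{\bm{y}}
\newcommand{\bfa}{\bm{a}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\qint}{\int^{\circ}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Pickands Constants of Products of $D$-Norms]{On Pickands Constants of Products of Stationary $\boldsymbol{D}$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stationary max-stable field on $\R^d$ with continuous paths is described by a shift invariant $D$-norm, and the growth of its maxima by the Pickands constant $H$ of this norm. We determine how small $H$ can be for a product of such $D$-norms whose factors have the constants $h_1\ge\dots\ge h_n>0$. For $d=1$ we find the infimum exactly and deduce $H^2\ge\frac12\sum h_i^2$, where $1/2$ is optimal. Up to absolute constants, the infimum is $\sum h_i/\log(i+1)$ for $d=2$ and $\sum h_i$ for $d\ge3$. For tracks, the infimum of $H(D^n)/H(D)$ over all such $D$ with $H(D)>0$ is asymptotic to $\sqrt{2n/\pi}$ for $d=1$ and to $4n/\log n$ for $d=2$, and it is of order $n$ for $d\ge3$. On $\Z^d$ we obtain the exact lower bound for the extremal index of a product.
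\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $T$ be $\R^d$ with Lebesgue measure or $\Z^d$ with counting measure. A \emph{generator} on $T$ is a random field $\bfZ=(Z_t)_{t\in T}$ with nonnegative continuous paths such that $E(Z_t)=1$ for each $t$ and $E(\sup_{t\in K}Z_t)<\infty$ for each compact $K$. Its \emph{$D$-norm} is
\[
\norm{x}_D:=E\Big(\sup_{t\in T}\abs{x(t)}Z_t\Big),
\]
defined for bounded functions $x$ with bounded support. Through the equation $P(\bm\eta\le x)=\exp(-\norm{x}_D)$, $x\le0$, these norms parametrize the max-stable fields $\bm\eta$ with continuous paths and standard negative exponential margins; see \citet{ghv90} and \citet{afh13}.

We call $D$ \emph{stationary} if $\norm{x(\cdot+a)}_D=\norm x_D$ for all $x$ and all $a\in T$. Put $Q_R:=[0,R)^d\cap T$. By subadditivity, a stationary $D$-norm has a \emph{Pickands constant}
\[
H(D):=\lim_{R\to\infty}R^{-d}\norm{1_{Q_R}}_D=\inf_{R\in\N}R^{-d}\norm{1_{Q_R}}_D .
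\]
It governs the maxima of the field, because $P(R^d\sup_{Q_R}\bm\eta\le u)\to\exp(H(D)u)$ for $u\le0$. On $\Z^d$ it is the \emph{extremal index}. Representations of $H$ and criteria for its positivity are due to \citet{dy14}, \citet{deh17} and \citet{dh20}.

\citet{falk15} multiplies $D$-norms on a finite index set by multiplying independent generators. The same definition works on $T$: if $\bfZ'$ generates $D'$, then
\begin{equation}\label{eq:product}
\norm x_{DD'}=E\left(\norm{x\bfZ'}_D\right).
\end{equation}
The product is commutative and does not depend on the generators, so it preserves stationarity. Falk shows that a product dominates its factors and that, on a finite index set, the \emph{track} $D,D^2,D^3,\dots$ increases to an idempotent $D$-norm. Multiplication therefore weakens extremal dependence. We ask by how much it must do so. For $T=\R^d$ and $\bfh=(h_1,\dots,h_n)\in(0,\infty)^n$ put
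\begin{align*}
M_d(\bfh)&:=\inf\set{H(D_1\cdots D_n):\ H(D_i)=h_i,\ 1\le i\le n},\\
m_d(n)&:=\inf\set{H(D^n)/H(D):\ H(D)>0},
\end{align*}
where all $D$-norms are stationary. Replacing $Z_t$ by $Z_{ct}$ multiplies $H$ by $c^d$, so $M_d$ is positively homogeneous. The monotonicity in \citet[Lemma 4.1]{falk15} gives $M_d(\bfh)\ge\max_ih_i$. We know of no better general bound in the literature.

Two examples suggest an answer. For a probability density $f$ on $T$ consider the \emph{moving maxima} norm
\begin{equation}\label{eq:mm}
\norm x_{D(f)}:=\int_T\sup_{t\in T}\abs{x(t)}f(y+t)\,dy .
\end{equation}
If the $f_i$ are normal densities with covariance matrices $\Sigma_i$, then the product of the $D(f_i)$ has the constant $(2\pi)^{-d/2}\det(\sum_i\Sigma_i^{-1})^{1/2}$. Hence $H^{2/d}$ is superadditive on this class, by Minkowski's determinant inequality. If we disregard continuity and take uniform densities on convex bodies $A_1,A_2$, then the factors have the constants $1/\abs{A_i}$ and the product has the constant $\abs{A_2-A_1}/(\abs{A_1}\abs{A_2})$. Here even $H^{1/d}$ is superadditive, by the Brunn--Minkowski inequality. One is led to expect an entropy power inequality
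\begin{equation}\label{eq:epi}
H(D_1\cdots D_n)^{2/d}\ge c\sum_{i=1}^nH(D_i)^{2/d},
\end{equation}
with $c>0$ depending on $d$ only.

We prove that \eqref{eq:epi} holds for $d=1$, with the optimal constant $c=1/2$, and that it fails for every $d\ge2$. For $h_1\ge\dots\ge h_n$ the correct bounds are
\[
M_1(\bfh)\asymp\Big(\sum_{i=1}^nh_i^2\Big)^{1/2},\quad
M_2(\bfh)\asymp\sum_{i=1}^n\frac{h_i}{\log(i+1)},\quad
M_d(\bfh)\asymp\sum_{i=1}^nh_i\quad(d\ge3),
\]
where $\asymp$ means that the ratio lies between two positive absolute constants. For tracks we prove, as $n\to\infty$,
\[
m_1(n)\sim\sqrt{\frac{2n}\pi},\qquad m_2(n)\sim\frac{4n}{\log n},\qquad m_d(n)\asymp n\quad(d\ge3).
\]
The infimum $m_d(n)$ is taken for each $n$ separately. Its three orders are those of the expected range of a simple random walk on $\Z^d$ \citep{de51}. The Green function of a random walk does in fact produce the distinction between $d=2$ and $d\ge3$ in our proof.

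\begin{rem}
Products of $D$-norms arise when max-stable fields are multiplied. Let $\bm X,\bm X'$ be independent max-stable fields with unit Fr\'echet margins and $D$-norms $D,D'$, and let $x\ge0$ have finite support. Then $V=\norm{x\bm X'}_D$ satisfies $vP(V>v)\to\norm x_{DD'}$, and so
\[
P\Big(\max_t x(t)X_tX'_t>u\Big)=E\big(1-e^{-V/u}\big)\sim\norm x_{DD'}\frac{\log u}u,\qquad u\to\infty .
\]
For Brown--Resnick fields \citep{ksh09}, multiplication of $D$-norms is addition of variograms. Our lower bounds thus apply to the generalized Pickands constant of a sum of independent continuous Gaussian fields with stationary increments. On the line, the Slepian inequality of \citet{dh20} bounds this constant below by the largest constant of a summand.
\end{rem}

\begin{rem}
The case $d=1$ reduces to sums of independent two-point variables. The resulting extremal problems were studied by \citet{szarek76}, \citet{haagerup81}, \citet{mattner03} and \citet{kont24}; what is new there is the reduction. The model for \eqref{eq:epi} is the inequality of \citet{bc15} for the maximum of the density of a sum of independent vectors, which does hold in every dimension. For uniform densities, the integral in Lemma \ref{lem:formula} below is a normalized volume of the higher order difference body of \citet{schneider70}. \citet{lmu24} give upper bounds of Rogers--Shephard type for log-concave functions.
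\end{rem}

\begin{rem}
The generator of a $D$-norm can be read as a likelihood function, and multiplication as the combination of independent observations. Then $\norm{1_Q}_{D^n}$ is an integrated maximum likelihood, which grows like $n^{d/2}$ for a fixed regular model \citep{rissanen96}. Our bounds require no smoothness of this kind. We borrow three classical devices from statistics: Hunt--Stein averaging, Hellinger bounds for testing errors, and Le Cam's refinement of a rough estimate by a score statistic.
\end{rem}

Section \ref{sec:mm} reduces the problem to moving maxima, and then to the task of finding a planted point in a sample. Section \ref{sec:line} treats $\R$ and $\Z^d$, and Section \ref{sec:higher} treats $\R^d$ for $d\ge2$. Tracks, and in particular the constant $4$ in the plane, are the subject of Section \ref{sec:tracks}.

\section{Moving Maxima $D$-Norms}\label{sec:mm}

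A \emph{kernel} is a continuous probability density $f$ on $T$ with $\int\sup_{t\in Q_1}f(y+t)\,dy<\infty$. For a kernel, \eqref{eq:mm} is a stationary $D$-norm. It is generated by $f(Y+t)/p(Y)$, where $Y$ has a positive density $p$. We abbreviate $H(D(f_1)\cdots D(f_n))$ to $H(f_1,\dots,f_n)$.

A function of $\bfy=(y_1,\dots,y_n)\in T^n$ is \emph{invariant} if it is unchanged when the same $t$ is added to all $y_i$. For such a function we denote by $\qint$ the integral obtained by setting one $y_i$ equal to $0$ and integrating over the others. Its value does not depend on $i$.

The first lemma is a special case of the formula for mixed moving maxima; see \citet[Theorem 2.1]{dh20} for $T=\R$.

\begin{lemma}\label{lem:formula}
For kernels $f_1,\dots,f_n$ we have
\[
H(f_1,\dots,f_n)=\qint\sup_{t\in T}\prod_{i=1}^nf_i(y_i+t)\,d\bfy .
\]
In particular, $H(D(f))=\sup f$.
\end{lemma}

\begin{proof}
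Put $F_{\bfy}(t):=\prod_if_i(y_i+t)$ and $I_R(F):=R^{-d}\int\sup_{t\in Q_R}F(a+t)\,da$ for $R\in\N$. The product norm of $1_{Q_R}$ equals $R^d\qint I_R(F_{\bfy})\,d\bfy$. We have $\sup F\le I_R(F)\le I_1(F)$. Splitting $F$ at the radius $r$ gives
\[
\limsup_{R\to\infty}I_R(F)\le\sup F+I_1\big(F1_{\{\abs t>r\}}\big),
\]
and the last term vanishes as $r\to\infty$ if $I_1(F)<\infty$. Since $\qint I_1(F_{\bfy})\,d\bfy<\infty$, dominated convergence applies.
\end{proof}

The next lemma shows that it suffices to prove lower bounds for moving maxima.

\begin{lemma}\label{lem:reduction}
Let $D_1,\dots,D_n$ be stationary $D$-norms on $T$ and let $\varepsilon>0$. There are compactly supported kernels $f_1,\dots,f_n$ with
\[
\abs{f_i(0)-H(D_i)}\le\varepsilon,\qquad H(f_1,\dots,f_n)\le H(D_1\cdots D_n)+\varepsilon .
\]
Equal $D$-norms can be given equal kernels.
\end{lemma}

\begin{proof}
Fix $S\in\N$ with $S^{-d}\norm{1_{Q_S}}_{D_1\cdots D_n}\le H(D_1\cdots D_n)+\varepsilon/2$. For $R\in\N$ let $w$ be a continuous probability density supported in $[-1,R+1]^d$ that equals its maximum $w_0$ on $Q_R$. As $R\to\infty$,
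\[
w_0R^d\to1,\qquad\kappa:=\int\sup_{t\in Q_S}w(a+t)\,da\to1 .
\]

Let $\bfZ$ generate $D=D_i$. Choose a finite set $J\subset Q_R$ with $E(\max_{s\in J}Z_s)\ge\norm{1_{Q_R}}_D-1$, and let $\tau$ be the first maximizer of $\bfZ$ on $J$ in some fixed order. The functions $q_s(t):=E(Z_t1_{\{\tau=s\}})$, $s\in J$, are continuous and add up to $1$. Therefore
\[
f(y):=\sum_{s\in J}w(s+y)\,q_s(s+y)
\]
is a compactly supported kernel, and $f(0)=w_0E(\max_{s\in J}Z_s)\to H(D)$. If $x$ vanishes outside $Q_S$, then
\begin{align*}
\norm x_{D(f)}&\le\int\sum_{s\in J}\sup_t\abs{x(t)}w(a+t)\,q_s(a+t)\,da\\
&\le\int E\Big(\sup_t\abs{x(t)}w(a+t)Z_{a+t}\Big)\,da\le\kappa\norm x_D
\end{align*}
by stationarity. Using \eqref{eq:product} to replace one factor at a time, we obtain
\[
H(f_1,\dots,f_n)\le S^{-d}\norm{1_{Q_S}}_{D(f_1)\cdots D(f_n)}\le\kappa^nS^{-d}\norm{1_{Q_S}}_{D_1\cdots D_n}.
\]
It remains to take $R$ large.
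\end{proof}

Now let $T=\R^d$ and put
\[
L_i(\bfy):=\prod_{j\ne i}f_j(y_j-y_i).
\]
This is a probability density with respect to $\qint$. Under the corresponding law $P_i$, the point $y_i$ is planted at the origin and the other points are independent with densities $f_j$. A \emph{selection rule} is a family of invariant functions $\pi_i\ge0$ with $\sum_i\pi_i\le1$ almost everywhere. We read $\pi_i(\bfy)$ as the probability of declaring $y_i$ to be the planted point. Restricting the supremum in Lemma \ref{lem:formula} to $t\in\set{-y_1,\dots,-y_n}$ shows that every selection rule satisfies
\begin{equation}\label{eq:select}
H(f_1,\dots,f_n)\ge\qint\max_if_i(0)L_i\ge\sum_{i=1}^nf_i(0)\,P_i(i\text{ is selected}).
\end{equation}

\section{Products of $D$-Norms on the Line and on Lattices}\label{sec:line}

For $\bfa\in[0,1]^n$ let $\mathrm{Ber}(\bfa)$ be the law of independent Bernoulli variables $B_1,\dots,B_n$ with means $a_1,\dots,a_n$. For $\bfa\in(0,1)^n$ put
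\[
\xi_i:=h_i\frac{B_i-a_i}{a_i(1-a_i)},\qquad \Xi(\bfh,\bfa):=\frac12E\Big|\sum_{i=1}^n\xi_i\Big| .
\]
Note that $E(\xi_i)=0$ and $E\abs{\xi_i}=2h_i$. If all $a_i=1/2$, the following lemma is the inequality of \citet{szarek76}. We adapt the proof of \citet{haagerup81}, who showed that
\begin{equation}\label{eq:haagerup}
\frac2\pi\int_0^\infty\frac{1-\abs{\cos(t/\sqrt s)}^s}{t^2}\,dt\ge\frac1{\sqrt2},\qquad s\ge2 .
\end{equation}

\begin{lemma}\label{lem:khintchine}
We have $\Xi(\bfh,\bfa)\ge\norm{\bfh}_2/\sqrt2$ for all $\bfa\in(0,1)^n$.
\end{lemma}

\begin{proof}
Put $\alpha_i:=2h_i$ and assume $\sum_i\alpha_i^2=1$. We must show $E\abs{\sum_i\xi_i}\ge1/\sqrt2$. If some $\alpha_i\ge1/\sqrt2$, this follows from Jensen's inequality. Otherwise $s_i:=\alpha_i^{-2}>2$ for all $i$. With $v_i:=4a_i(1-a_i)\le1$, the characteristic function $\phi_i$ of $\xi_i$ satisfies $\abs{\phi_i(t)}^2=1-v_i+v_i\cos^2(\alpha_it/v_i)$. By convexity,
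\[
1-\abs{\phi_i(t)}^{s_i}\ge v_i\big(1-\abs{\cos(\alpha_it/v_i)}^{s_i}\big).
\]
The inequality of arithmetic and geometric means gives $\prod_i\abs{\phi_i}\le\sum_i\alpha_i^2\abs{\phi_i}^{s_i}$. Hence
\[
E\Big|\sum_i\xi_i\Big|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\prod_i\phi_i(t)}{t^2}\,dt
\ge\sum_i\alpha_i^2\,\frac{2v_i}\pi\int_0^\infty\frac{1-\abs{\cos(\alpha_it/v_i)}^{s_i}}{t^2}\,dt .
\]
The substitution $t\mapsto v_it$ removes $v_i$, and \eqref{eq:haagerup} applies.
\end{proof}

\begin{theorem}\label{thm:line}
For $\bfh\in(0,\infty)^n$ we have
\[
M_1(\bfh)=\inf_{\bfa\in(0,1)^n}\Xi(\bfh,\bfa),\qquad\frac1{\sqrt2}\norm{\bfh}_2\le M_1(\bfh)\le\norm{\bfh}_2 .
\]
The lower bound is attained for $\bfh=(1,1)$.
\end{theorem}

\begin{proof}
Let $f_i$ be kernels with $f_i(0)=h_i$, and put $a_i:=\int_0^\infty f_i\in(0,1)$. Let $\mathcal A\subset\set{0,1}^n$ be an increasing set. If the $y_j$ are distinct, the vector $(1_{\{y_j>t\}})_j$ leaves $\mathcal A$ at most once as $t$ increases. Select $i$ if this happens at $t=y_i$. Then
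\[
h_iP_i(i\text{ is selected})=h_i\big(P(\bm B\in\mathcal A\mid B_i=1)-P(\bm B\in\mathcal A\mid B_i=0)\big)=E\big(\xi_i1_{\mathcal A}(\bm B)\big).
\]
With $\mathcal A=\set{\sum_i\xi_i>0}$, inequality \eqref{eq:select} becomes $H(f_1,\dots,f_n)\ge\Xi(\bfh,\bfa)$. Since $\Xi$ is Lipschitz in $\bfh$, uniformly in $\bfa$, Lemma \ref{lem:reduction} yields $M_1(\bfh)\ge\inf_{\bfa}\Xi(\bfh,\bfa)$.

Conversely, given $\bfa$, take the asymmetric Laplace kernels
\[
f_i(y):=\begin{cases}h_i\exp(-h_iy/a_i),&y>0,\\ h_i\exp(h_iy/(1-a_i)),&y\le0 .\end{cases}
\]
Then $H(D(f_i))=h_i$. The function $F_{\bfy}(t)=\prod_if_i(y_i+t)$ is unimodal, so $\sup F_{\bfy}=\frac12\int|F_{\bfy}'|$. If the $Y_i$ are independent with densities $f_i$, then $-(f_i'/f_i)(Y_i)$ has the law of $\xi_i$, and Lemma \ref{lem:formula} gives
\[
H(f_1,\dots,f_n)=\frac12E\Big|\sum_i\frac{f_i'}{f_i}(Y_i)\Big|=\Xi(\bfh,\bfa).
\]
This proves the formula. The two bounds follow from Lemma \ref{lem:khintchine} and from the choice $a_i=1/2$, which also gives $M_1(1,1)\le1$.
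\end{proof}

The extremal case rests on the identity $E\abs{\xi_1+\xi_2}=E\abs{\xi_1}$ for independent copies of a symmetric two-point variable. The same identity is behind the classification of idempotent $D$-norms in \citet[Lemma 3.1]{falk15}.

On a lattice the answer does not depend on the dimension. We write $\mathrm{TV}$ for the total variation distance.

\begin{theorem}\label{thm:lattice}
Let $\bfh\in(0,1]^n$. The smallest extremal index of a product of stationary $D$-norms on $\Z^d$ with extremal indices $h_1,\dots,h_n$ is
\[
\min\set{\mathrm{TV}\big(\mathrm{Ber}(\bfa),\mathrm{Ber}(\bfa+\bfh)\big):\ 0\le a_i\le1-h_i,\ 1\le i\le n}.
\]
\end{theorem}

\begin{proof}
Order $\Z^d$ lexicographically. Let $f_i$ be kernels with $f_i(0)=h_i$, and put $a_i:=\sum_{y>0}f_i(y)$. For increasing $\mathcal A$, the set
\[
\set{\bfy:\ (1_{\{y_j\ge0\}})_j\in\mathcal A,\ (1_{\{y_j>0\}})_j\notin\mathcal A}
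\]
contains at most one translate of each configuration. By Lemma \ref{lem:formula}, $H(f_1,\dots,f_n)$ is at least the probability of this set under $\bigotimes_if_i$, which is $\mathrm{Ber}(\bfa+\bfh)(\mathcal A)-\mathrm{Ber}(\bfa)(\mathcal A)$. The maximum of this difference over increasing $\mathcal A$ is the total variation distance. Indeed, the likelihood ratio is increasing for parameters in $(0,1)$, and the other cases follow by continuity. Lemma \ref{lem:reduction} and compactness of the parameter set give the lower bound.

For equality use kernels concentrated on a coordinate axis, which reduces the computation to $d=1$. With $0^0=1$ put
\[
f_i(y):=h_i\Big(\frac{a_i}{a_i+h_i}\Big)^{y},\qquad f_i(-y):=h_i\Big(\frac{1-a_i-h_i}{1-a_i}\Big)^{y},\qquad y\ge0 .
\]
These kernels are log-concave with maximum $h_i$, so $\max F_{\bfy}=\frac12\sum_t|F_{\bfy}(t)-F_{\bfy}(t-1)|$. Thus $H(f_1,\dots,f_n)=\mathrm{TV}(\bigotimes_if_i,\bigotimes_if_i(\cdot-1))$. The functions $f_i$ and $f_i(\cdot-1)$ are proportional on $\set{y>0}$ and on $\set{y\le0}$, and they give the first set the masses $a_i$ and $a_i+h_i$. The distance therefore equals that of the Bernoulli laws.
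\end{proof}

By \citet[Theorem 1]{kont24}, this minimum is at least $0.17\min(1,\norm{\bfh}_2)$.

\section{Products of $D$-Norms in Higher Dimensions}\label{sec:higher}

From now on $T=\R^d$. For a compactly supported kernel $f$ put
\[
g:=\sqrt f,\qquad\rho(t):=\int g(y)g(y+t)\,dy,\qquad\psi(t):=1-\rho(t)=\tfrac12\norm{g(\cdot+t)-g}_2^2 .
\]
The function $\rho$ is continuous, even and compactly supported, and $\sqrt\psi$ is subadditive. We write $g_j,\rho_j,\psi_j$ for the functions belonging to $f_j$. The first lemma bounds the loss caused by confusing the planted point with another one.

\begin{lemma}\label{lem:bonferroni}
Let $f_1,\dots,f_n$ be compactly supported kernels, $h_i\ge0$ and $p_i\in[0,1]$. Then
\[
\qint\max_ih_iL_i\ge\sum_{i=1}^np_ih_i\Big(1-\frac{\beta_i}2\Big),\qquad
\beta_i:=\sum_{j\ne i}p_j\int f_j\prod_{l\ne i,j}\rho_l .
\]
\end{lemma}

\begin{proof}
For numbers $z_i\ge0$ and any index set $I$ we have $\max_iz_i\ge\sum_{i\in I}z_i-\sum_{i<j,\ i,j\in I}\sqrt{z_iz_j}$. Take $z_i=h_iL_i$, let $I$ contain each $i$ independently with probability $p_i$, and integrate. Setting $y_i=0$ and $y_j=t$, we find
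\[
\sqrt{h_ih_j}\qint\sqrt{L_iL_j}=\sqrt{h_ih_j}\int g_j(t)g_i(-t)\prod_{l\ne i,j}\rho_l(t)\,dt
\le\frac12\int(h_if_j+h_jf_i)\prod_{l\ne i,j}\rho_l .
\]
Summation over the pairs, with weights $p_ip_j$, gives the assertion.
\end{proof}

To control $\beta_i$ we show that a density cannot put much mass on the set of shifts under which it is nearly invariant. Put
\[
b_m:=\frac{(m+2)^m}{(m+1)^{m+1}},\quad m\ge0,\qquad\qquad\gamma_d:=\sum_{m=0}^\infty b_m^{d/2}.
\]
Then $b_0=1$, $b_m\le e/(m+2)$ and $b_m\sim e/m$. So $\gamma_d$ is finite exactly for $d\ge3$, and it decreases to $1$ as $d\to\infty$. We use the sharp Young inequality of \citet{beckner75} and \citet{bl76} in the form
\begin{equation}\label{eq:young}
\norm{u_1*\dots*u_{m+2}}_\infty\le b_m^{d/2}\prod_{j=1}^{m+2}\norm{u_j}_p,\qquad p=\frac{m+2}{m+1}.
\end{equation}
The argument that follows is the usual comparison of a Dirichlet form with its Green operator.

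\begin{lemma}\label{lem:green}
Let $f$ be a compactly supported kernel, let $U=-U$ have finite positive measure, and put $\bar\psi:=\abs U^{-1}\int_U\psi$. If $\abs A\le r\abs U$ and $0<\varepsilon<1$, then
\begin{equation}\label{eq:green}
\int_Af\le(\varepsilon+\bar\psi)\sum_{m=0}^\infty(1-\varepsilon)^m\,b_m^{d/2}\,r^{m/(m+2)} .
\end{equation}
In particular, if $d\ge2$ and $\abs A\le\abs U$, then $\bar\psi\ge\varphi_d(\int_Af)$, where
\[
\varphi_2(u):=\frac u{24\log(e/u)},\qquad\varphi_d(u):=\frac u{\gamma_d}\quad(d\ge3).
\]
\end{lemma}

\begin{proof}
Convolution with $1_U/\abs U$ is a self-adjoint contraction $\mathsf P$ of $L^2(\R^d)$. Hence $\mathsf G:=\sum_m(1-\varepsilon)^m\mathsf P^m$ is positive definite, with inverse $I-(1-\varepsilon)\mathsf P$. Put $g_A:=g1_A$ and $u:=\int_Af=\langle g_A,g\rangle$. Since $\langle g,\mathsf Pg\rangle=1-\bar\psi$, the Cauchy--Schwarz inequality gives
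\[
u^2\le\langle g,\mathsf G^{-1}g\rangle\,\langle g_A,\mathsf Gg_A\rangle\le(\varepsilon+\bar\psi)\,\langle g_A,\mathsf Gg_A\rangle .
\]
By \eqref{eq:young} and H\"older's inequality,
\[
\langle g_A,\mathsf P^mg_A\rangle\le b_m^{d/2}\norm{g_A}_p^2\,\abs U^{-m/(m+2)}\le b_m^{d/2}\,u\,(\abs A/\abs U)^{m/(m+2)} .
\]
This proves \eqref{eq:green}.

Now take $r=1$ and assume $u>0$. For $d\ge3$ let $\varepsilon\to0$. For $d=2$ choose $\varepsilon=u^2/24$. The series is then at most $e\log(e/\varepsilon)\le12\log(e/u)$. As $u\log(e/u)\le1$, we get $u\le u/2+12\log(e/u)\bar\psi$.
\end{proof}

The logarithm for $d=2$ cannot be avoided. The examples that show this are built from the logarithmic capacitor of an annulus.

\begin{lemma}\label{lem:capacitor}
Let $d=2$ and $w>1$. To each $h\in(0,1]$ one can assign a kernel with maximum $h$ so that the following holds. If $f_j$ is assigned to $h_j$ and $\lambda_j:=\log(1+1/(\pi h_j))$, then
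\[
4H(f_1,\dots,f_n)\le E\Big|\sum_j\xi_j\sum_j\zeta_j\Big|+C\Big(\sum_j\frac{h_j}{\lambda_j^2}\Big)^{1/2},
\]
where the $(\xi_j,\zeta_j)$ are independent centered vectors with
\[
E(\xi_j\zeta_j)=0,\qquad E(\xi_j^2)=E(\zeta_j^2)\le8\pi w\,h_j/\lambda_j,\qquad E(\xi_j^4+\zeta_j^4)\le Ch_j .
\]
The constant $C$ depends on $w$ only.
\end{lemma}

\begin{proof}
Choose $W:[0,\infty)\to[0,1]$, smooth and positive on $[0,1)$, such that $W(0)=1$, $\int_0^1W'^2\le w$, and $W(s)$ is a multiple of $(1-s)_+^2$ near and beyond $s=1$. A rounded version of $(1-s)_+$ will do. The functions $W'$, $W''$ and $W'^2/W$ are bounded on $[0,1)$. Put
\[
s(y):=\log(1+\abs y^2),\qquad f(y):=h\,W(s(y)/\lambda)^2 .
\]
For radial integrands, $dy=\pi e^s\,ds$. We can choose $\lambda$ so that $\int f=1$, and then $1\le\pi h(e^\lambda-1)$. Thus $\lambda\ge\log(1+1/(\pi h))\ge\log(1+1/\pi)$.

Let $Y$ have density $f$, and let $\xi,\zeta,\kappa$ be the values at $Y$ of $\partial_1f/f$, $\partial_2f/f$ and $\partial_1\partial_2f/f$. They are centered, and by symmetry $E(\xi\zeta)=0$ and $E(\xi^2)=E(\zeta^2)$. We have $\abs{\nabla s}^2\le4e^{-s}$, $\partial_1\partial_2s=-\partial_1s\,\partial_2s$, and
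\[
\frac{\nabla f}{\sqrt f}=\frac{2\sqrt h}\lambda W'\,\nabla s,\qquad
\frac{\partial_1\partial_2f}{\sqrt f}=2\sqrt h\Big(\frac{W'^2/W+W''}{\lambda^2}-\frac{W'}\lambda\Big)\partial_1s\,\partial_2s .
\]
Integration yields $E(\xi^2)\le8\pi wh/\lambda$, $E((\xi^2+\zeta^2)^2)\le Ch/\lambda^4$ and $E(\kappa^2)\le Ch/\lambda^2$.

A compactly supported $C^2$ function $F\ge0$ satisfies $4\sup F\le\int\abs{\partial_1\partial_2F}$, as one sees by integrating over the four quadrants at a maximizer. Apply this to $t\mapsto\prod_jf_j(y_j+t)$. The first and second derivatives of $f_j$ vanish where $f_j$ does, so Lemma \ref{lem:formula} gives
\[
4H(f_1,\dots,f_n)\le E\Big|\sum_j\xi_j\sum_j\zeta_j+\sum_j(\kappa_j-\xi_j\zeta_j)\Big| .
\]
The last sum has independent centered terms, and we bound it in $L^2$.
\end{proof}

\begin{theorem}\label{thm:higher}
Let $h_1\ge\dots\ge h_n>0$. With an absolute constant $C$,
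\[
\frac1{400}\sum_{i=1}^n\frac{h_i}{\log(i+1)}\le M_2(\bfh)\le C\sum_{i=1}^n\frac{h_i}{\log(i+1)} .
\]
For $d\ge3$,
\[
\frac1{2\gamma_d}\sum_{i=1}^nh_i\le M_d(\bfh)\le\sum_{i=1}^nh_i .
\]
The largest $c_d$ such that $M_d(\bfh)\ge c_d\sum_ih_i$ for all $n$ and $\bfh$ is at most $1/2$, and $c_d\to1/2$ as $d\to\infty$.
\end{theorem}

\begin{proof}
We begin with the lower bounds. Put $p_j:=1/(200\log(j+1))$ if $d=2$, and $p_j:=1/\gamma_d$ if $d\ge3$. By Lemma \ref{lem:reduction}, inequality \eqref{eq:select} and Lemma \ref{lem:bonferroni}, it suffices to prove $\beta_i\le1$ for arbitrary compactly supported kernels.

Write $\varphi=\varphi_d$. Let $f_l^*$ and $\rho_l^*$ be the decreasing rearrangements on $(0,\infty)$, and put
\[
F_l(v):=\int_0^vf_l^*=\max_{\abs A=v}\int_Af_l .
\]
For $v>0$ the set $U=\set{\psi_l<\varphi(F_l(v))}$ is symmetric and bounded. Its measure is less than $v$, since otherwise Lemma \ref{lem:green} would make the mean of $\psi_l$ over $U$ at least $\varphi(F_l(v))$. Hence $\rho_l^*\le1-\varphi(F_l)$. The Hardy--Littlewood inequality $\int\prod_lu_l\le\int\prod_lu_l^*$ now gives
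\[
\beta_i\le\sum_{j\ne i}\int_0^\infty p_jF_j'\prod_{l\ne i,j}\big(1-\varphi(F_l)\big)\,dv .
\]
By the product rule,
\[
\sum_{j\ne i}\int_0^\infty\varphi'(F_j)F_j'\prod_{l\ne i,j}\big(1-\varphi(F_l)\big)\,dv=1-(1-\varphi(1))^{n-1}\le1 .
\]
For $d\ge3$ we have $\varphi'=p_j$, so $\beta_i\le1$. For $d=2$ and $u\ge(j+1)^{-2}$ we have
\[
\varphi'(u)\ge\frac1{24\log(e/u)}\ge\frac1{96\log(j+1)}\ge2p_j .
\]
Splitting the $j$-th integral where $F_j=(j+1)^{-2}$ yields $\beta_i\le\frac12+\sum_jp_j(j+1)^{-2}\le1$.

For the upper bound in the plane we may assume $\sum_ih_i/\log(i+1)=1$. Then $h_j\le\log(j+1)/j\le j^{-1/2}$, so that $\lambda_j\ge c\log(j+1)$ with an absolute $c>0$. Lemma \ref{lem:capacitor} with $w=2$ and the Cauchy--Schwarz inequality bound $M_2(\bfh)$ by an absolute constant.

For the other upper bound fix a stationary $D$ with $H(D)=1$, and dilate its generator so that its Pickands constant becomes $N>h_1$. Let the generator of $D_i$ be this dilated field with probability $h_i/N$, and the constant $1$ otherwise. Then $H(D_i)=h_i$. If $K$ is the random number of factors that use the dilated field, then
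\[
H(D_1\cdots D_n)=N\sum_{k=1}^nP(K=k)H(D^k)\longrightarrow\sum_{i=1}^nh_i,\qquad N\to\infty .
\]

Finally, the kernel $f(y)=f(0)e^{-\abs y}$ satisfies $\sup_tf(t)f(y+t)=f(0)f(y)$. Hence $H(f,f)=f(0)=H(D(f))$, and $1/(2\gamma_d)\le c_d\le1/2$.
\end{proof}

\section{Tracks of Stationary $D$-Norms}\label{sec:tracks}

Theorems \ref{thm:line} and \ref{thm:higher} lead to the order of $m_d(n)$. To identify the constant in the plane, we need the asymptotically optimal probability of finding the planted point. Consider $n+1$ points $y_0,\dots,y_n\in\R^2$ with a common compactly supported kernel $f$, and put
\[
q_n(f):=\frac1{n+1}\qint\max_{0\le i\le n}L_i .
\]
Every selection rule that treats the indices symmetrically satisfies $q_n(f)\ge P_0(0\text{ is selected})$.

We use three classical results.
\begin{itemize}
\item[(a)] Nonempty compact subsets of the torus $\R^2/\Z^2$ satisfy $\abs{A+B}\ge\min(1,\abs A+\abs B)$ \citep{macbeath53}.
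\item[(b)] If $u\ge0$ is Lipschitz and compactly supported on $\R^2$, $s>0$ and $\abs{\set{u\ge s}}>0$, then $\int\abs{\nabla u}^2\ge4\pi s^2/\log\big(\abs{\set{u>0}}/\abs{\set{u\ge s}}\big)$ \citep{ps51}.
\item[(c)] The mass of a centered disc under $N(0,\Sigma)$ does not increase when $\Sigma$ increases in the semidefinite order \citep{anderson55}.
\end{itemize}

\begin{prop}\label{prop:planted}
With the infimum taken over all compactly supported kernels on $\R^2$,
\[
\liminf_{n\to\infty}\ (\log n)\inf_fq_n(f)\ge4 .
\]
\end{prop}

\begin{proof}
Put $\ell:=\log n$. Suppose that, along a subsequence, there are kernels $f=f^{(n)}$ for which $\ell q_n(f)$ converges to a limit below $4$. We first show that, after a linear change of variables, $f$ is nearly constant on a large disc. We then construct a selection rule that contradicts the assumption. Throughout, $n$ is large, constants do not depend on $n$, and $P=P_0$.

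Put $\Psi:=n\psi$ and $\nu(A):=n\int_Af$. For fixed $r>0$ and $\varepsilon=1/n$, the series in \eqref{eq:green} is $(er+o(1))\ell$. So for $n\ge n_0(r)$ and every symmetric $U$ of finite positive measure,
\begin{equation}\label{eq:nu}
\nu(A)\le3r\Big(1+\sup_U\Psi\Big)\ell\qquad\text{whenever }\abs A\le r\abs U .
\end{equation}

\emph{Step 1: Normalization.}
By \eqref{eq:nu}, $\nu(\Psi\le\lambda)\le3(1+\lambda)\ell$ for $0<\lambda<n$, and for $\lambda\ge n$ this is trivial. Since $\rho^{n-1}\le e^{-\Psi/2}$, it follows that
\begin{equation}\label{eq:tail}
\int_{\{\Psi>\lambda\}}\rho^{n-1}\,d\nu\le C(1+\lambda)e^{-\lambda/2}\ell,\qquad\lambda>0 .
\end{equation}
Put $\beta:=\int\rho^{n-1}\,d\nu$. Lemma \ref{lem:bonferroni} with all $p_i=\min(1,1/\beta)$ gives $q_n(f)\ge\frac12\min(1,1/\beta)$, whence $\beta\ge\ell/8$. By \eqref{eq:tail} we can fix $\lambda$ such that the compact set $U:=\set{\Psi\le\lambda}$ satisfies
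\[
\ell/16\le\nu(U)\le C\ell .
\]
The quantity $q_n(f)$ is invariant under linear changes of variables. Map two vectors of $U$ with maximal absolute determinant to the unit vectors $e_1,e_2$. Then $e_1,e_2\in U\subset[-1,1]^2$.

\emph{Step 2: We have $\Psi(t)\le C(1+\abs t^2)$.}
The image of $U$ in the torus has measure at least $\abs U/4$. By (a), the image of the $k$-fold sumset $U^{(k)}=U+\dots+U$ has measure at least $\min(1,k\abs U/4)$. Suppose $k\abs U\le4$. Then $U^{(k)}+\set{-k,\dots,k}^2$ has measure at least $k^3\abs U$, and $\Psi\le9k^2\lambda$ on this set. So \eqref{eq:nu} gives $1/16\le3k^{-3}(1+9k^2\lambda)$, which is false for a large fixed $k$. For this $k$ we conclude that $\abs U>4/k$ and that the compact set $U^{(k)}$ covers the torus. Every $t$ is therefore the sum of a point of $U^{(k)}\subset[-k,k]^2$ and an integer vector. The claim follows from the subadditivity of $\sqrt\Psi$.

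\emph{Step 3: The density is nearly constant on a large disc.}
Put $G:=\sqrt{nf}$, and let $\hat G$ be its unitary Fourier transform. We have $\Psi(t)=\int(1-\cos\langle t,\omega\rangle)|\hat G(\omega)|^2\,d\omega$. Averaging over the unit disc gives
\begin{equation}\label{eq:energy}
\int\min(1,\abs\omega^2)\,|\hat G(\omega)|^2\,d\omega\le C .
\end{equation}
For $r\ge1$ let $G_r$ have the Fourier transform $\hat G1_{\{\abs\omega\le1/r\}}$. It is real and smooth, and it vanishes at infinity. From \eqref{eq:energy}, Plancherel's theorem and the Cauchy--Schwarz inequality we get, for $1\le m\le4$ and $r'\ge r$,
\begin{equation}\label{eq:lowpass}
\begin{gathered}
\norm{\nabla^mG_r}_2\le Cr^{1-m},\qquad\norm{\nabla^mG_r}_\infty\le Cr^{-m},\\
\norm{G-G_1}_2\le C,\qquad\norm{G_r-G_{r'}}_\infty\le C\sqrt{\log(r'/r)} .
\end{gathered}
\end{equation}
Put $\alpha:=G_{\ell^{10}}(0)$. Then
\begin{equation}\label{eq:alpha}
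G_r(y)=\alpha+O\big(\sqrt{\log\ell}\big),\qquad\abs y\le\ell^{10},\quad1\le r\le\ell^{10}.
\end{equation}
Hence $\norm{G-\alpha}_{L^2(A)}\le C+C\sqrt{\abs A\log\ell}$ for subsets $A$ of the disc $\set{\abs y\le\ell^{10}}$. The choice $A=U$ shows that $\alpha>0$ and $\alpha^2\asymp\ell$. Consequently
\begin{equation}\label{eq:flat}
\nu(A)=(1+o(1))\,\alpha^2\abs A
\end{equation}
for all subsets of this disc whose measure is bounded away from $0$.

\emph{Step 4: Rough localization.}
Put $R:=2\ell$. We claim that $\Psi(t)>\ell$ for $\abs t>R$. Suppose that some $t$ violates this. Let $A$ be the centered disc of radius $\ell$ and fix $k$. The set $A+\set{-k,\dots,k}t$ has measure $(2k+1)\abs A$. On it $\sqrt\Psi\le C\ell+k\sqrt\ell\le2C\ell$ for large $n$, by Step 2. So \eqref{eq:nu} gives $\nu(A)\le C'\ell^3/k$, with $C'$ independent of $k$. For large $k$ this contradicts \eqref{eq:flat}.

Call an index $i$ \emph{admissible} if $L_i>L_j$ for all $j$ with $\abs{y_j-y_i}>R$. The computation in Lemma \ref{lem:bonferroni} and \eqref{eq:tail} give
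\[
P(0\text{ is not admissible})\le\sum_{j=1}^n\qint1_{\{\abs{y_j-y_0}>R\}}\sqrt{L_0L_j}\le\int_{\{\abs t>R\}}\rho^{n-1}\,d\nu\to0 .
\]
If $0$ is admissible, then every admissible $j$ satisfies $\abs{y_j-y_0}\le R$.

\emph{Step 5: A score statistic.}
By \eqref{eq:energy}, the sum of $r^{-2}\norm{G-G_r}_2^2$ over $r=1,2,4,\dots$ is bounded. We can therefore choose $r=r_n\in[\ell^5,\ell^{10}]$ with
\begin{equation}\label{eq:gap}
\norm{G-G_r}_2=o(r).
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put
\[
\Theta(z):=\int_1^z\frac{\chi(s)}s\,ds,\qquad V:=\Theta(G_r),\qquad K:=\int\chi(G_r)\,\nabla G_r\nabla G_r^\top .
\]
The function $V$ is smooth and compactly supported, and the matrix $K$ is bounded. Since $(1+\abs z)\Theta^{(j)}(z)$ is bounded for each $j\ge1$, the chain rule and \eqref{eq:lowpass} give $\norm{\nabla^mV}_\infty\le Cr^{-m}$ and $\norm{(1+\abs{G_r})\nabla^mV}_2\le Cr^{1-m}$. A shift by $\abs t\le r$ changes $G_r$ by $O(1)$. Together with \eqref{eq:gap} this yields
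\begin{equation}\label{eq:V}
\norm{(G+\abs{G_r})\,\nabla^mV(\cdot-t)}_2\le Cr^{1-m},\qquad\abs t\le r,\quad1\le m\le4 .
\end{equation}
By \eqref{eq:gap} and \eqref{eq:V}, replacing $d\nu=G^2dy$ with $G_r^2dy$ changes $\int\nabla^mV(\cdot-t)\,d\nu$ by $o(r^{2-m})$. One integration by parts then shows that, for $\abs t\le r$,
\begin{equation}\label{eq:means}
J:=-\int\nabla^2V\,d\nu=2K+o(1),\qquad\int\nabla^3V(\cdot-t)\,d\nu=O(1/r).
\end{equation}
Moreover $\norm{(G-G_r)\nabla V}_2=o(1)$ and $\chi^2\le\chi$, so
\begin{equation}\label{eq:cov}
\int\nabla V\nabla V^\top d\nu\le K+o(1)I .
\end{equation}

Define
\[
S(t):=\sum_{j=0}^n\nabla V(y_j-t)-\int\nabla V\,d\nu ,
\]
and recall that $y_0=0$ under $P$. By \eqref{eq:means} and Taylor's formula, $E(S(t))=Jt+O(R^2/r)$ for $\abs t\le R$. By \eqref{eq:V}, the centered field $X:=S-E(S)$ satisfies $E\abs{\nabla^mX(t)}^2\le Cr^{-2}$ for $m=1,2,3$ and $\abs t\le R+1$. The Sobolev embedding $W^{2,2}\subset L^\infty$ on unit discs gives $E\sup_{\abs t\le R}\abs{\nabla X(t)}^2\le CR^2/r^2$. As $R^2/r\to0$, we obtain
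\begin{equation}\label{eq:linear}
\sup_{\abs t\le R}\abs{S(t)-S(0)-Jt}\to0\qquad\text{in probability.}
\end{equation}

\emph{Step 6: A lower bound for $K$.}
Put $u:=(G_r-2)_+$. Then $\abs{\set{u>0}}\le\norm{G_r}_2^2\le n$, and $u\ge(1-o(1))\alpha$ on the unit disc by \eqref{eq:alpha}. The matrix $K_0:=\int\nabla u\nabla u^\top\le K$ is nonsingular, because $u\ne0$ has compact support. An area preserving linear change of variables turns $K_0$ into a multiple of the identity, and the Dirichlet integral of $u$ into $2\sqrt{\det K_0}$. So (b) gives
\begin{equation}\label{eq:det}
\sqrt{\det K}\ge(2\pi-o(1))\,\alpha^2/\ell .
\end{equation}
Passing to a subsequence, we may assume that $K$ converges to a nonsingular matrix $K_\infty$ and, by \eqref{eq:cov}, that the covariance matrix of $S(0)$ converges to some $\Sigma\le K_\infty$. The summands of $S(0)$ are independent and $O(1/r)$, and $E(S(0))\to0$. Hence $S(0)$ converges in law to $N(0,\Sigma)$.

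\emph{Step 7: The selection rule.}
Fix $\delta>0$. Let $\mathcal L$ be the set of admissible $i$ with $\abs{S(y_i)}\le\delta$, and select uniformly from $\mathcal L$ if it is nonempty. This rule is invariant and symmetric, so
\[
q_n(f)\ge E\big(1_{\{0\in\mathcal L\}}/\#\mathcal L\big).
\]
By Step 4 and (c), $\liminf P(0\in\mathcal L)$ is at least the mass $p(\delta)$ that $N(0,K_\infty)$ gives to the centered open disc of radius $\delta$.

Suppose $0\in\mathcal L$, so that $\abs{S(0)}\le\delta$. By Step 4 and \eqref{eq:linear}, outside an event of vanishing probability every $j\in\mathcal L$ satisfies $\abs{S(0)+Jy_j}\le\delta+o(1)$. These points lie in an ellipse of area $\pi\delta^2/(4\det K_\infty)+o(1)$, contained in a fixed bounded set. Cover that set by a fixed fine grid of squares. By \eqref{eq:flat} and Chebyshev's inequality, the number of sample points in each square, divided by $\alpha^2$, converges in probability to the area of the square. Since the grid can be arbitrarily fine, for each $\varepsilon>0$
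\[
P\Big(0\in\mathcal L,\ \#\mathcal L>(1+\varepsilon)\frac{\pi\delta^2\alpha^2}{4\det K_\infty}\Big)\to0 .
\]
It follows that $\liminf\alpha^2q_n(f)\ge4\det K_\infty\cdot p(\delta)/(\pi\delta^2)$. As $\delta\to0$, the right-hand side tends to $(2/\pi)\sqrt{\det K_\infty}$. With \eqref{eq:det} we obtain $\liminf\ell q_n(f)\ge4$, a contradiction.
\end{proof}

We can now describe the slowest growth along a track in every dimension.

\begin{theorem}\label{thm:tracks}
The infimum $m_d(n)$ of $H(D^n)/H(D)$ over all stationary $D$-norms on $\R^d$ with $H(D)>0$ satisfies
\[
m_1(n)=n\inf_{0<a<1}\ \max_{0\le j\le n-1}\binom{n-1}ja^j(1-a)^{n-1-j},\qquad
\frac n{2\gamma_d}\le m_d(n)\le n\quad(d\ge3).
\]
As $n\to\infty$,
\[
m_1(n)\sim\sqrt{\frac{2n}\pi},\qquad m_2(n)\sim\frac{4n}{\log n}.
\]
\end{theorem}

\begin{proof}
Let $d=1$. Equal $D$-norms receive equal kernels in Lemma \ref{lem:reduction}, so the proof of Theorem \ref{thm:line} gives $m_1(n)=\inf_a\Xi(\bm1,a\bm1)$ with $\bm1=(1,\dots,1)$. For $\mathcal A=\set{\sum_iB_i>j}$ that proof also shows
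\[
E\Big(1_{\mathcal A}(\bm B)\sum_i\xi_i\Big)=n\binom{n-1}ja^j(1-a)^{n-1-j}.
\]
The left-hand side is at most $\Xi(\bm1,a\bm1)$, with equality for $j=\lfloor na\rfloor$. This proves the formula. If $na(1-a)$ stays bounded, the largest binomial probability stays away from $0$. If $na(1-a)\to\infty$, it is asymptotic to $(2\pi na(1-a))^{-1/2}$, which is smallest for $a=1/2$. Hence $m_1(n)\sim\sqrt{2n/\pi}$.

For $d\ge3$ the bounds follow from Theorem \ref{thm:higher}, since the construction in its proof gives equal factors for equal $h_i$.

Let $d=2$. Lemma \ref{lem:reduction} and \eqref{eq:select} give $m_2(n+1)\ge(n+1)\inf_fq_n(f)$, so Proposition \ref{prop:planted} provides the lower bound. For the upper bound fix $w>1$ and apply Lemma \ref{lem:capacitor} with all $h_j$ equal to $h:=(\log n)^2/n$. Then $\lambda_j\sim\log n$, and the remainder term in that lemma is $O(1)$. The vector
\[
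(8\pi w\log n)^{-1/2}\Big(\sum_j\xi_j,\ \sum_j\zeta_j\Big)
\]
has bounded fourth moments. By Lyapunov's theorem, each of its limit laws is $N(0,\sigma^2I)$ with $\sigma\le1$. The absolute value of a product of two independent standard normal variables has mean $2/\pi$. Therefore
\[
H(f,\dots,f)\le\frac14\Big(\frac2\pi+o(1)\Big)8\pi w\log n=(4w+o(1))\frac n{\log n}\,h .
\]
Since $H(D(f))=h$, it remains to let $w\downarrow1$.
\end{proof}

The binomial minimum in Theorem \ref{thm:tracks} is the one studied by \citet{mattner03}. For instance, $m_1(2)=1$ and $m_1(3)=4/3$. On the line, squaring a stationary $D$-norm may thus leave its Pickands constant unchanged, whereas cubing it raises the constant by at least one third. We do not know whether the constant $c_d$ in Theorem \ref{thm:higher} equals $1/2$ for every $d\ge3$.

\end{document}
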